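# THE ARITY OF CONSISTENCY: A TREEWIDTH PERSPECTIVE ON LIKELIHOOD-FREE AUTOENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood-free autoencoders use discriminators to make a generative model agree with an inference model. We ask how many groups of variables a discriminator must read, for groups with finitely many values. If the models share a Markov graph of treewidth $w$, the answer is exactly $w+1$: on every such graph, two almost disjoint models can have exponentially close marginals on all sets of $w$ groups. For two different graphs of treewidth at most $w$, a guarantee independent of group size needs exactly $2w+1$ in the worst case. For pairs of Bayesian networks with two parents per node, no fixed number gives such a guarantee. For polynomial-size discriminators, $2w$ groups suffice if both models have tractable local inference. Without inference, and assuming public-key encryption, even a Markov chain needs a discriminator that reads every group.

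## 1 INTRODUCTION

Many generative models are trained together with an inference model. Zhao et al. (2018) showed that VAEs, adversarial autoencoders, ALI/BiGAN and their relatives all relax one constraint: the generative joint distribution $p$ must equal the inference joint distribution $q$. They sort the relaxations into three classes of increasing difficulty. Likelihood-based objectives need no discriminator, *unary* likelihood-free objectives discriminate one group of variables at a time, and *binary* ones discriminate two. They leave models with more than two groups to future work.

With two groups, a binary discriminator sees everything. With many layers, frames or modalities, joint discriminators become expensive, and local ones are used in their place (Karaletsos, 2016; Isola et al., 2017; Li et al., 2018). It is then unclear whether the objective still enforces $p=q$. Training matches marginals only approximately, the generator and the inference model usually have different graphs, and discriminators have limited size.

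In this paper we study all three effects. Call the number of groups that a discriminator reads its *arity*. The table gives the least arity at which local agreement forces joint agreement. A *polynomial* guarantee may lose a power of the number of bits per group, a *uniform* guarantee may not, and a *computational* guarantee concerns polynomial-size discriminators. Rows with two graphs refer to the worst pair.

| Models | Guarantee | Least arity |
|---|---|---|
| Any one graph of treewidth $w$ | polynomial or uniform | $w+1$ |
| Two graphs of treewidth $\le w$ | polynomial | $w+1$ |
| Two graphs of treewidth $\le w$ | uniform | $2w+1$ |
| Two DAGs with $\le 2$ parents per node | uniform | unbounded |
| Two graphs of treewidth $\le w$, tractable local inference | computational | between $w+1$ and $2w$ |
| Any one DAG, forward samplers only, assuming public-key encryption | computational | size of the largest ancestor set |

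In particular, binary discriminators of polynomial size certify any two trees with tractable local inference. No density has to be computable for this to hold.

Section 2 defines the family of objectives and reviews earlier results. Section 3 states the thresholds, and Section 4 applies them. All proofs are in Appendix B.

## 2 The $k$-ary Autoencoding Family

Let $V=\{1,\dots,n\}$ index groups of variables, observed or latent. Each group $x_j$ takes at most $2^d$ values. As in Zhao et al. (2018), $p$ is the generative joint distribution, and $q$ is the data distribution extended by the inference model.

We write $r_F$ for the marginal of $r$ on $F\subseteq V$, and $F+j$ and $F-j$ for adding and removing a vertex. For a kernel $K$, the distribution $rK$ is the joint law of a draw from $r$ and the output of $K$. Total variation distance is denoted $\mathrm{TV}$, and entropies are in nats.

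### 2.1 Structured Models

**Definition 1.** *A distribution is **Markov** for an undirected graph $G$ if $x_A$ and $x_B$ are independent given $x_S$ whenever $S$ separates $A$ from $B$ in $G$.*

Every product of clique factors is Markov. In particular, a Bayesian network is Markov for its moral graph (Lauritzen, 1996).

The *treewidth* of $G$ is the least $w$ such that $G$ is contained in a chordal graph with cliques of size at most $w+1$. Trees have treewidth one, and a hierarchy in which each layer reads the preceding $w$ layers has treewidth at most $w$. We assume $w\ge1$ throughout.

### 2.2 Local Consistency Constraints

**Definition 2.** *The **$k$-ary error** and the **$k$-ary Lagrangian** are*

$$\epsilon_k(p,q)=\max_{|F|\le k}\mathrm{TV}(p_F,q_F),\qquad \mathcal L_k=f(p,q)+\lambda\,\epsilon_k(p,q),$$

*where $f$ expresses a preference among consistent pairs, such as a multiple of mutual information.*

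KL and Jensen-Shannon penalties control total variation, so our upper bounds also cover them.

**Definition 3.** *Fix graphs $G_p,G_q$, and let $p,q$ range over distributions that are Markov for them, for all $d\ge1$. Arity $k$ is*

- ***polynomially valid** if $\mathrm{TV}(p,q)\le Cd^C\epsilon_k^{1/C}$ for a constant $C$ depending only on the graphs;*
- ***uniformly valid** if $\mathrm{TV}(p,q)\to0$ as $\epsilon_k\to0$, uniformly in $d$.*

### 2.3 Relationship with Existing Results

**1) Exact matching.** Two products of clique factors on one graph are equal if their clique marginals are equal (Lauritzen, 1996). Exact matching therefore needs only arity two for pairwise models, whatever the treewidth.

**2) A shared graph.** Daskalakis and Pan (2017) proved that squared Hellinger distance is subadditive over the families of a shared DAG, a family being a node with its parents. Ding et al. (2021) extended this to other divergences and applied it to GANs, and Birmpa and Hall (2026) treat interpolative divergences. Ding et al. also give clique-wise bounds for Markov random fields under regularity assumptions. Straszak and Vishnoi (2019) study the related stability of maximum-entropy distributions. We find the exact threshold for each graph without regularity assumptions. It resembles the treewidth threshold for local consistency in constraint satisfaction (Atserias et al., 2007).

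**3) Different graphs.** For two different trees, Daskalakis and Pan (2017) obtained a uniform bound at arity six. We reduce six to the optimal three, at the cost of a worse dependence on $n$. We also extend the result to every treewidth and show that it has no analogue for DAGs of bounded in-degree. Comparing local entropies handles different DAGs with a loss that depends on the alphabet (Canonne and Yang, 2024). Theorem 2(2) uses that idea.

## 3 Enumeration of Valid Arities

### 3.1 A Shared Graph

**Theorem 1.** *Let $G$ be any graph of treewidth $w$.*

***1)** If $p,q$ are Markov for $G$, then $\mathrm{TV}(p,q)\le2n\,\epsilon_{w+1}$.*

***2)** There is $c>0$, depending on $G$, such that for all large $d$ there are two products $p,q$ of vertex and edge factors on $G$ with*

$$\epsilon_w\le2^{-cd},\qquad \mathrm{TV}(p,q)\ge1-2^{-cd}.$$

Part 1 is the usual subadditivity argument. For part 2, we hide a bit as a sum of large integers, each stored along a connected set of vertices. If these sets touch pairwise, the square of the sum is a sum of edge terms, so local factors can fix the bit. Treewidth determines exactly how many vertices an observer can be forced to read before meeting all the sets.

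### 3.2 Two Different Graphs

Theorem 1 can be applied to $G_p\cup G_q$, but this loses too much. The union of two paths can contain a $\sqrt n\times\sqrt n$ grid, whose treewidth is $\sqrt n$. In fact only the separate widths matter.

**Theorem 2.** *Let $p,q$ be Markov for two graphs of treewidth at most $w$.*

***1)** $\mathrm{TV}(p,q)\le 8n^2\,\epsilon_{2w+1}$.*

***2)** If $\epsilon=\epsilon_{w+1}\le1/2$ and $h$ denotes binary entropy, then*

$$\mathrm{TV}(p,q)\le\sqrt{n\,(d\epsilon+h(\epsilon))}+2n\epsilon .$$

***3)** For every $w$ there are two graphs of treewidth $w$ on $2w+1$ vertices, a constant $C_w$, and for all large $d$ distributions Markov for these graphs, such that*

$$\epsilon_{2w}\le C_w/d,\qquad \mathrm{TV}(p,q)\ge1/2 .$$

In the worst case there are therefore three regimes. Up to arity $w$, exponentially small local errors can hide complete inconsistency. From $w+1$ to $2w$, local errors of order $1/d$ are necessary and sufficient for a small constant joint error. From $2w+1$ on, the size of the groups is irrelevant.

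For directed models one might hope to replace treewidth by in-degree, as is possible when the DAG is shared. This fails at every arity.

**Theorem 3.** *For every $k$ there are two DAGs on one finite vertex set, each with at most two parents per node, with the following property. For every $\epsilon>0$ they carry Bayesian networks $p,q$, with alphabets depending on $\epsilon$, such that $\epsilon_k\le\epsilon$ and $\mathrm{TV}(p,q)\ge1/3$.*

### 3.3 Discriminators of Bounded Size

Now fix the graphs and consider sequences of models indexed by $d$, with groups of $\mathrm{poly}(d)$ bits. A kernel is *efficient* if a polynomial-size randomized circuit samples it. We write $r\approx r'$ if every polynomial-size circuit distinguishes $r$ from $r'$ with negligible advantage, meaning $d^{-\omega(1)}$.

The entropy argument behind Theorem 2(2) does not apply here, because indistinguishable distributions can have very different entropies. The following result replaces it.

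**Lemma 1 (Three groups).** *Suppose that*

$$p\approx p(z)\,D(x|z)\,Y'(y|z),\qquad q\approx q(x)\,E(z|x)\,Y(y|x)$$

*for efficient kernels $D,E,Y,Y'$. If $p_{xz}\approx q_{xz}$, $p_{xy}\approx q_{xy}$ and $p_{zy}\approx q_{zy}$, then $p\approx q$.*

The proof encodes and decodes repeatedly. Pairwise agreement makes all rounds look alike. A discriminator for the triple would then show that every round destroys a fixed amount of information about $y$, which is impossible since $y$ has only polynomially many bits. A hybrid argument of fixed length cannot prove the lemma, since it would give a uniform bound that contradicts Theorem 2(3).

**Definition 4.** *A model $r$ has **tractable $m$-local inference** if, for all disjoint $A,B$ with $|A\cup B|\le m$, some efficient kernel $K(x_A|x_B)$ makes $\mathrm{TV}(r_{A\cup B},r_BK)$ negligible.*

These kernels only have to exist. The training algorithm does not use them.

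**Theorem 4.** *Let $p,q$ be Markov for two fixed graphs of treewidth at most $w$, and let both have tractable $(2w+1)$-local inference. If $p_F\approx q_F$ whenever $|F|\le2w$, then $p\approx q$.*

The inference assumption cannot be dropped. Let $\mathrm{An}(v)$ consist of a node $v$ and its ancestors.

**Theorem 5.** *Fix a DAG and a collection $\mathcal F$ of vertex sets. Consider Bayesian networks $p,q$ on this DAG with efficient kernels, such that $p_F\approx q_F$ for all $F\in\mathcal F$.*

***1)** If every $\mathrm{An}(v)$ lies in a member of $\mathcal F$, then $p\approx q$.*

***2)** Otherwise, assuming public-key encryption secure against polynomial-size circuits, there are such $p,q$ that an efficient discriminator separates with advantage $1-o(1)$.*

On a directed path, unbounded discriminators need only adjacent pairs, while polynomial-size discriminators need the whole path.

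### 3.4 Extensions and Limitations

Even and odd parity on a clique of $w+1$ bits show that Theorem 4 fails at arity $w$. Its threshold is thus exact for trees. For $w\ge2$ we have not located it between $w+1$ and $2w$.

The thresholds in Theorem 2 concern the worst pair of graphs, and particular pairs may need less. Theorem 1(2) uses undirected factors with a very large range, so it does not conflict with bounds for bounded factors or for a shared DAG. Theorem 5(2) concerns implicit kernels, whose densities cannot be evaluated efficiently.

## 4 Applications

### 4.1 Correctness of a Fixed Multiplier

Suppose the model class has treewidth at most $w$ on both sides and contains a consistent pair. Suppose also that $f$ ranges over an interval of length $R$. Comparing with consistent pairs shows that any minimizer of $\mathcal L_k$ has $\epsilon_k\le R/\lambda$, and that its value of $f$ is at most the constrained optimum.

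At arity $2w+1$, its inconsistency is therefore at most $8n^2R/\lambda$. At arity $w$ and with $f=0$, the pair in Theorem 1(2) comes within $\lambda2^{-cd}$ of the minimum while being almost completely inconsistent. A multiplier of polynomial size cannot make near-optimality imply consistency at that arity.

### 4.2 Patch Discriminators and Labelled Data

Patch discriminators are motivated by viewing an image as a Markov random field (Isola et al., 2017). That assumption alone is not enough. On an $m\times m$ grid, the unions of one row with one column are connected and intersect pairwise. Every patch with fewer than $m$ rows and fewer than $m$ columns misses one of them. With enough bits per site, the proof of Theorem 1(2) gives two almost disjoint fields that agree arbitrarily well on all such patches.

Lemma 1 gives a positive result for labelled data. Let the generator draw an input $x$ and a label $y$ independently from a code $z$, and let the inference model draw $z$ and $y$ independently from $x$. If these four kernels are efficient, three binary discriminators certify the joint distribution. No further inference assumption is needed.

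## 5 Conclusion

Unary and binary likelihood-free objectives begin a hierarchy governed by treewidth. A shared graph needs arity $w+1$, and different graphs need $2w+1$ in the worst case for a guarantee independent of group size. Polynomial-size discriminators succeed at arity $2w$ when local inference is tractable. The exact computational threshold for $w\ge2$, and the thresholds for individual pairs of graphs, remain open.

## A Examples of Locally Consistent Models

**Example 1:** Cut a cycle into three arcs, and let all vertices of arc $i$ hold the same integer $a_i\in[-N,N]$. The weight $\exp(-M(a_1+a_2+a_3-b)^2)$ is a product of edge factors. For large $M$, the joint distribution reveals $b\in\{0,1\}$. Any two vertices miss an arc and learn almost nothing about $b$.

**Example 2:** Let $x,z$ be the ends of a random edge in a 4-regular graph of large girth. Choose $\ell$ uniformly from $\{1,\dots,L\}$. Draw $y$ at distance $\ell$ from $z$ under $p$, and from $x$ under $q$. A pair of variables sees only a shift of $\ell$ by one. The triple reveals which end of the edge is closer to $y$.

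## B Proofs

### B.1 Preliminaries

Adding edges preserves the Markov property, so in the upper bounds we take the graphs to be chordal. A chordal graph has a *perfect ordering*, in which the earlier neighbours $P_j$ of each vertex $j$ form a clique. The ordering can begin with any prescribed clique (Lauritzen, 1996). Here $|P_j|\le w$.

The set $P_j$ separates $j$ from all other earlier vertices. Indeed, take a shortest path from $j$ to an earlier vertex that avoids $P_j$. Its second vertex is later than $j$, so its latest vertex is interior. The two neighbours of that vertex on the path are adjacent, which contradicts minimality.

Hence, for a Markov distribution $r$ and every $S\subseteq V$,

$$r(x)=r(x_S)\prod_{j\notin S}r(x_j\mid x_{P_j\cup S}).\tag{1}$$

We use three standard facts. First, replacing one kernel at a time gives

$$\mathrm{TV}\Big(r,\prod_jK_j\Big)\le\sum_j\mathrm{TV}(r_{\le j},\,r_{<j}K_j).\tag{2}$$

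The same holds with an initial block drawn from $r_S$. Second, suppose $K_j$ reads only a set $F$ of earlier variables, and $x_j$ is independent under $r$ of the other earlier variables given $x_F$. Then the $j$-th term of (2) equals $\mathrm{TV}(r_{F+j},r_FK_j)$. Third, the triangle inequality through $q_{F+j}$ gives

$$\mathrm{TV}\big(p_{F+j},\,p_F\,q(x_j|x_F)\big)\le2\,\mathrm{TV}(p_{F+j},q_{F+j}).\tag{3}$$

**Lemma 2.** *Let $m\ge2$, and let $a$ be uniform on the points of $\{-N,\dots,N\}^m$ with sum $b\in\{-1,0,1\}$. The law of any $m-1$ coordinates depends on $b$ by at most $O_m(1/N)$ in total variation.*

*Proof.* These coordinates are uniform on the set $U_b$ of points whose sum is within $N$ of $b$. We have $|U_{\pm1}\triangle U_0|\le2(2N+1)^{m-2}$ and $|U_0|\ge(N/m)^{m-1}$. □

### B.2 Proof of Theorem 1

**1)** Apply (2) to $p$ with $K_j=q(x_j|x_{P_j})$, and bound each term by (3).

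**2)** Two vertex sets *touch* if they intersect or are joined by an edge. Seymour and Thomas (1993) proved that a graph of treewidth $w$ has connected, pairwise touching sets $B_1,\dots,B_m$ such that no $w$ vertices meet all of them. In particular $m\ge2$.

Let $x_v$ hold one integer in $[-N,N]$ for each $B_i$ containing $v$. On every edge within $B_i$, place an indicator factor that forces the two copies to agree. By connectedness, $B_i$ then carries a single integer $a_i$. For $b\in\{0,1\}$, multiply by

$$\exp\Big(-M\big(\textstyle\sum_ia_i-b\big)^2\Big).$$

Each product $a_ia_j$ can be read at a vertex or an edge, because $B_i$ and $B_j$ touch. This weight is therefore a product of vertex and edge factors.

Let $p$ and $q$ be the distributions for $b=0$ and $b=1$. Choose $M$ so large that each is within $1/N$ of the uniform distribution on $\{\sum_i a_i=b\}$. Then $\mathrm{TV}(p,q)\ge1-2/N$.

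A set $F$ of at most $w$ vertices misses some $B_i$, so $x_F$ is a function of the other $m-1$ integers. Lemma 2 gives $\epsilon_w=O_m(1/N)$. Take the largest $N$ with $(2N+1)^m\le2^d$. □

### B.3 Proof of Theorem 2

Choose perfect orderings of $G_p$ and $G_q$, with earlier neighbours $P_j$ and $P'_i$ respectively.

**1)** Write $\epsilon=\epsilon_{2w+1}$. Fix a vertex $i$ and put $S=P'_i$. Let $A$ be the component of $i$ in $G_q-S$, and let $B=V\setminus(A\cup S)$. We call $A$ and $B$ the two *sides*. The set $U$ of vertices preceding $i$ in the ordering of $G_q$ satisfies $S\subseteq U\subseteq S\cup B$.

For $j\notin S$, let $Q_j$ be the $q$-conditional of $x_j$ given $S$ and the part of $P_j$ on the side of $j$. Under $q$ the sides are independent given $x_S$, so $Q_j$ is a version of $q(x_j|x_{P_j\cup S})$. Following the ordering of $G_p$, define

$$\tilde p=p_S\prod_{j\notin S}Q_j .$$

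Since $|P_j\cup S|\le2w$, equations (1)–(3) give $\mathrm{TV}(p,\tilde p)\le2n\epsilon$. No $Q_j$ reads the opposite side, so under $\tilde p$ the sides are exactly independent given $x_S$.

Put $K_i=q(x_i|x_S)$. This independence and (3) give

$$\mathrm{TV}(\tilde p_{U+i},\tilde p_UK_i)=\mathrm{TV}(\tilde p_{S+i},p_SK_i)\le2n\epsilon+2\epsilon .$$

Replacing $\tilde p$ by $p$ twice on the left yields $\mathrm{TV}(p_{U+i},p_UK_i)\le8n\epsilon$. Since $q=\prod_iK_i$, summing over $i$ in (2) proves the claim.

**2)** Put $\eta=d\epsilon+h(\epsilon)$. For $|F|\le w$ we have

$$|H_p(x_j|x_F)-H_q(x_j|x_F)|\le\eta .$$

To see this, couple the two marginals on $F+j$ so that they disagree with probability at most $\epsilon$. Revealing whether they disagree costs at most $h(\epsilon)$, and the event of disagreement contributes at most $d\epsilon$. On the event of agreement the two conditional entropies coincide.

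Let $p'=\prod_ip(x_i|x_{P'_i})$. Then

$$D_{\mathrm{KL}}(p\|p')=\sum_iH_p(x_i|x_{P'_i})-H(p)\le H(q)-H(p)+n\eta,$$

$$H(q)\le\sum_jH_q(x_j|x_{P_j})\le H(p)+n\eta .$$

Pinsker's inequality gives $\mathrm{TV}(p,p')\le\sqrt{n\eta}$.

Each nonempty clique $P'_i$ lies in $P'_l+l$, where $l$ is its last vertex. By induction, $p'$ and $p$ agree on every $P'_i+i$. Equations (2) and (3) now give $\mathrm{TV}(p',q)\le2n\epsilon$.

**3)** We split each of $x,z$ in Example 2 into $w$ shares. The shares are cosets, as in Chan and Yeung (2002). Retractions control their intersections, a device also used by Auinger et al. (2022).

*A graph of large girth.* The free product $\mathbb Z_4*\mathbb Z_4$, with generators $\alpha,\beta$, has a finitely generated free subgroup of finite index. That subgroup embeds in $\mathrm{SL}_2(\mathbb Z)$, so the induced representation realizes the whole group faithfully by integer matrices.

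Words with at most $2L+3$ syllables have entries of size $2^{O(L)}$. Reducing modulo a sufficiently large integer of size $2^{O(L)}$ gives a quotient $\Lambda$ of order $2^{O(L)}$ in which all such nontrivial words remain nontrivial.

Form a graph whose vertices are the cosets $\xi\langle\alpha\rangle$ and $\xi\langle\beta\rangle$, with each $\xi\in\Lambda$ joining its two cosets. It is bipartite and 4-regular. A cycle of length $\ell$ gives a reduced word with $\ell$ syllables that is trivial in $\Lambda$, so the girth exceeds $2L+3$.

For a vertex $t$, let $K(\cdot|t)$ choose $\ell$ uniformly from $\{1,\dots,L\}$ and output a uniform vertex at distance $\ell$ from $t$. Balls of radius $L+1$ are trees. Averaging $K(\cdot|t')$ over the neighbours $t'$ of $t$ therefore gives a uniform point on a sphere about $t$, of radius $\ell+1$ with probability $3/4$ and $\ell-1$ otherwise. Hence

$$\mathrm{TV}\Big(K(\cdot|t),\ \tfrac14\sum_{t'\sim t}K(\cdot|t')\Big)\le1/L .\tag{4}$$

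*The shares.* Let $\Gamma_0=\mathbb Z_4^w*\mathbb Z_4^w$, with generator set $\Sigma=\{a_1,\dots,a_w,b_1,\dots,b_w\}$. Let $\sigma:\Gamma_0\to\Lambda$ send every $a_i$ to $\alpha$ and every $b_i$ to $\beta$. For $R\subseteq\Sigma$, let $\rho_R$ be the endomorphism that fixes $R$ and sends the other generators to the identity. Then $\rho_R\rho_{R'}=\rho_{R\cap R'}$. Define

$$\Gamma=\Gamma_0\Big/\bigcap_{R\subseteq\Sigma}\ker(\sigma\rho_R).$$

This group has order at most $|\Lambda|^{4^w}$, and $\sigma$ and all the $\rho_R$ descend to it. In $\Gamma$, the subgroup $\langle R\rangle$ is the set of fixed points of $\rho_R$. Consequently

$$\langle R\rangle\cap\langle R'\rangle=\langle R\cap R'\rangle.\tag{5}$$

Draw $g$ uniformly from $\Gamma$, and put $x_c=g\langle\Sigma-c\rangle$ for $c\in\Sigma$. By (5), knowing $x_F$ is equivalent to knowing $g\langle\Sigma\setminus F\rangle$. Write $u=(x_{b_i})_i$ and $v=(x_{a_i})_i$.

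Given $u$, the element $g$ is distributed as $g_0\prod_ia_i^{t_i}$, with $g_0$ fixed and the $t_i$ independent and uniform. The $a_i$ commute, so $x_{a_i}$ depends only on $t_i$. Thus the coordinates of $v$ are independent given $u$, and symmetrically.

The adjacent vertices $\bar u=\sigma(g)\langle\alpha\rangle$ and $\bar v=\sigma(g)\langle\beta\rangle$ are functions of $u$ and $v$ respectively.

*The two models.* Add a group $y$, drawn from $K(\cdot|\bar u)$ under $p$ and from $K(\cdot|\bar v)$ under $q$. Then $p$ is Markov for the graph in which $u$ is a clique joined to each remaining vertex. This graph has treewidth $w$. The same holds for $q$ and $v$.

The marginals omitting $y$ are equal. Now omit $x_{a_i}$. The other shares reveal exactly $g\langle a_i\rangle$. Given them, $\bar u$ is fixed and $\bar v$ is a uniform neighbour of it, so (4) bounds the distance between the marginals by $1/L$. Omitting $x_{b_i}$ is symmetric. Thus $\epsilon_{2w}\le1/L$.

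The event that $y$ is closer to $\bar u$ than to $\bar v$ has probability $3/4$ under $p$ and $1/4$ under $q$. Every group has $O(4^wL)$ bits, so we may take $L$ proportional to $d$. □

### B.4 Proof of Theorem 3

Put $m=2k+1$. We construct a bijection whose direction of use is visible globally but not locally, and then compute it privately in both directions. Concealing a change of length by spreading lengths widely is the idea behind embezzling states (van Dam and Hayden, 2003).

**1) An involution.** Let $R$ be large and $L=R^2$. A *stack* is a word over seven letters with length in $\{0,\dots,L-1\}$.

An *active control* is a pair $(s,\omega)$. Here $s\in\{-R,\dots,R\}^m$ has sum $\pm1$, and $\omega$ is a word of length $mR+1$ if the sum is $+1$, and of length $mR$ otherwise. By Bertrand's postulate, we can add *idle* controls so that the total number is a prime $P$ and at least half are active.

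Define a map $\tau(c,h)=(c',h')$ on a control $c$ and $m$ stacks $h_1,\dots,h_m$. It is the identity if $c$ is idle, or if some $|h_i|+s_i$ lies outside $\{0,\dots,L-1\}$. Otherwise it performs these steps, where $s_i^\pm=\max(\pm s_i,0)$:

- Remove consecutive blocks of lengths $s_1^+,\dots,s_m^+$ from the front of $\omega$, and append block $i$ to $h_i$.
- Remove the last $s_i^-$ letters of each $h_i$, and place these blocks in order at the front of $\omega$.
- Replace $s$ by $-s$.

The new word has the length required by $-s$, and repeating the steps undoes them. Thus $\tau$ is an involution.

Let $c$ be uniform, and let the stacks be independent, with uniform lengths and letters. An active control has sum $+1$ with probability $7/8$, and is blocked with probability at most $mR/L$. The probability that the total stack length increases therefore exceeds the probability that it decreases by at least $3/8-o(1)$. For large $R$,

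$$\mathrm{TV}\big((h,h'),(h',h)\big)\ge1/3.\tag{6}$$

Now condition on an active control with a given $s$. Up to total variation $O(mR/L)$, the pairs $(h_i,h'_i)$ are independent. Each consists of a random stack and its extension by $|s_i|$ uniform letters, in the order given by the sign of $s_i$. Swapping the two words corresponds to negating $s_i$.

For $|I|\le k$, Lemma 2 shows that $s_I$ and $-s_I$ have laws within $O_m(1/R)$. Idle controls give $h'=h$. Therefore

$$\mathrm{TV}\big((h_I,h'_I),(h'_I,h_I)\big)=O_m(1/R).\tag{7}$$

**2) Sharing the control.** Identify the controls with $\mathbb F_P$, noting that $P>2m$. For a polynomial $\varphi$ of degree less than $m$ with $\varphi(0)=0$, put

$$u_i=(h_i,\ c+\varphi(i)),\qquad v_i=(h'_i,\ c'+\varphi(m+i)).$$

By interpolation, $u$ corresponds bijectively to $(c,h,\varphi)$, and $v$ to $(c',h',\varphi)$. Hence $v=\pi(u)$ for a bijection $\pi$.

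Under $p$, let the $u_i$ be independent, each a random stack with a uniform field element, and set $v=\pi(u)$. Under $q$, give $v$ this product law and set $u=\pi^{-1}(v)$. Since $\tau$ is an involution, the laws of $(h,h')$ under $p$ and $q$ differ by the swap in (6) and (7).

In both cases $\varphi$ is uniform and independent of the controls and stacks. Its values at any $2k$ distinct nonzero points are independent and uniform. By (7), the two laws of $(u_I,v_I)$ are within $O_m(1/R)$ whenever $|I|\le k$.

**3) Computing the bijection.** We use the following theorem (Ben-Or et al., 1988; see Asharov and Lindell, 2017). Let $2k+1$ parties hold inputs to an arithmetic circuit over a finite field with more than $2k+1$ elements. There is a protocol over pairwise channels that always gives each party its designated outputs. When all parties follow it, the joint view of any $k$ of them has a law depending only on their own inputs and outputs. The number of rounds depends only on the multiplicative depth.

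If the $m$ inputs are encoded by indicator vectors, every function of them is multilinear of degree $m$. Thus $\pi$ and $\pi^{-1}$ have such protocols, with party $i$ holding $u_i$ and $v_i$, and with a number of rounds independent of $R$.

Take as groups the $u_i$, the $v_i$, and the successive states of each party in one run of each protocol. A first state consists of the party's input and fresh coins. Deliver messages one at a time, so that every later state is a function of the party's previous state and one sender's state.

Under $p$, sample $u$, run the protocol for $\pi$, read off $v$, and run the protocol for $\pi^{-1}$. Under $q$, sample $v$, run the protocol for $\pi^{-1}$, read off $u$, and run the protocol for $\pi$. These are Bayesian networks on two fixed DAGs with at most two parents per node.

Given $(u,v)$, the two runs are independent and have the same laws under $p$ and $q$. Any $k$ groups belong to a set $I$ of at most $k$ parties. By privacy, they are obtained from $(u_I,v_I)$ by the same kernel in both models. Hence $\epsilon_k=O_m(1/R)$, while (6) gives $\mathrm{TV}(p,q)\ge1/3$. □

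### B.5 Proof of Lemma 1

Efficient kernels preserve $\approx$. Every hybrid step below applies a circuit of fixed polynomial size to one of finitely many relations $\approx$, so polynomially many steps have negligible total error.

The hypotheses give

$$q_xE\approx p_zG',\qquad q_{xy}E\approx q,\qquad p_{zy}D\approx p,\tag{8}$$

where $G'=D$ and the coordinates are listed in the same order on both sides.

Fix any polynomial $T=T(d)$. We define two laws for a path $x_0,z_1,x_1,\dots,z_T,x_T$, in each case attaching $y\sim Y(\cdot|x_0)$.

- *Outward:* draw $x_0\sim q_x$, then $z_t\sim E(\cdot|x_{t-1})$ and $x_t\sim D(\cdot|z_t)$ for $t=1,\dots,T$.
- *Inward:* draw $x_T\sim q_x$, then $z_t\sim E(\cdot|x_t)$ and $x_{t-1}\sim D(\cdot|z_t)$ for $t=T,\dots,1$.

Under the outward law, $(x_0,y)\approx q_{xy}$. If $(x_{t-1},y)\approx q_{xy}$, then (8) and pairwise agreement give

$$(x_{t-1},z_t,y)\approx q,\qquad (z_t,y)\approx p_{zy},\qquad (x_t,y)\approx q_{xy}.\tag{9}$$

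So (9) holds for all $t\le T$, with a uniformly negligible error.

The two path laws are indistinguishable. To interpolate between them, start at any node of the path, draw it from $q_x$ or $p_z$, and grow the path in both directions using $E$ and $D$. Moving the start to an adjacent node is one application of the first relation in (8). Thus (9) also holds under the inward law.

Under that law, $x_T,z_T,\dots,x_0,y$ is a Markov chain. If $y$ has $\ell$ bits, the chain rule gives

$$\sum_{t=1}^TI(y;x_{t-1}\mid z_t)\le H(y)\le\ell .$$

As in correlation rounding (Raghavendra and Tan, 2012), choose $t$ whose term is at most $\ell/T$. The conditional law of $x_{t-1}$ given $z_t$ is exactly $D$. Pinsker's inequality therefore gives

$$\mathrm{TV}\big((x_{t-1},z_t,y),\,(\hat x,z_t,y)\big)\le\sqrt{\ell/(2T)},$$

where $\hat x$ is a fresh draw from $D(\cdot|z_t)$.

By (9) and (8), the first triple is indistinguishable from $q$ and the second from $p$. Every efficient discriminator thus has advantage at most $\sqrt{\ell/(2T)}$ plus a negligible term. Since $\ell$ is polynomial and $T$ is an arbitrary polynomial, the advantage is negligible. □

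### B.6 Proof of Theorem 4

We follow the proof of Theorem 2(1), replacing conditionals by the kernels of Definition 4. Their negligible errors are absorbed into $\approx$. Fix $i,S,A,B,U$ as in that proof. For $j\notin S$, put $F=P_j\cup S$ and $W=F+j$.

**1) A local replacement.** We find an efficient $Q_j$ that reads only $S$ and the side of $j$, and satisfies

$$p_W\approx p_FQ_j.\tag{10}$$

If $P_j$ has no vertex on the other side, use the sampler for $p(x_j|x_F)$. Otherwise use the sampler for the $q$-conditional defined in Section B.3. Since $|F|\le2w$, we have $q_W\approx q_FQ_j\approx p_FQ_j$. It remains to prove $p_W\approx q_W$, which is a hypothesis unless $|W|=2w+1$.

In that case $|S|=w$, and $C=P_j+j$ is a clique of $G_p$ with $w+1$ vertices that avoids $S$ and meets both sides. Choose $s\in S$, and let $Z$ be its component in $G_p-C$. Some $a\in C$ has no neighbour in $Z$. Otherwise contracting $Z$ would give a clique on $w+2$ vertices, which is impossible at treewidth at most $w$.

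Thus $C-a$ separates $a$ from $s$ in $G_p$. Choose $b\in C$ on the side opposite to $a$, so that $S$ separates $a$ from $b$ in $G_q$. Put

$$y=x_a,\qquad z=x_{W-a-s},\qquad x=x_{W-a-b}.$$

Under $p$, the variables $x,y$ are independent given $z$. Under $q$, the variables $z,y$ are independent given $x$. Definition 4 supplies the four kernels of Lemma 1, with shared coordinates copied. The three pairs occupy $W-a$, $W-b$ and $W-s$, each of size $2w$. Lemma 1 gives $p_W\approx q_W$, proving (10).

**2) Restoring the other variables.** Apply (1), with the same $S$, to a perfect ordering that begins with $P_j$. Its first factors multiply to $p_F$, and each remaining factor involves at most $2w+1$ groups. Hence $p(\cdot|x_F)$ has an efficient sampler with negligible error.

Use this sampler to extend both sides of (10) to all vertices preceding $j$ in the original ordering of $G_p$. Under $p$, these vertices are independent of $x_j$ given $x_F$, so

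$$p_{S\cup\{\le j\}}\approx p_{S\cup\{<j\}}Q_j .$$

All the $Q_j$ are efficient. The hybrids in (2) therefore give $p\approx\tilde p=p_S\prod_{j\notin S}Q_j$.

**3) Passing to $q$.** Under $\tilde p$, the two sides are generated from $x_S$ independently and efficiently. Let $K_i$ be the sampler for $q(x_i|x_S)$. Since $|S+i|\le w+1\le2w$,

$$\tilde p_{S+i}\approx p_{S+i}\approx q_SK_i\approx p_SK_i .$$

Generate side $B$ from $x_S$ at both ends of this chain, and keep the coordinates in $U+i$. This gives $\tilde p_{U+i}\approx\tilde p_UK_i$, and hence $p_{U+i}\approx p_UK_i$. A final hybrid over $i$ yields $p\approx\prod_iK_i\approx q$. □

### B.7 Proof of Theorem 5

**1)** Fix a topological ordering, and let $Q_v$ be the kernel of $q$ at $v$. The hypothesis gives

$$p_{\mathrm{An}(v)}\approx q_{\mathrm{An}(v)-v}\,Q_v\approx p_{\mathrm{An}(v)-v}\,Q_v .$$

The set $\mathrm{An}(v)-v$ is closed under taking ancestors, so the other vertices preceding $v$ can be generated with the kernels of $p$. Thus $p_{\le v}\approx p_{<v}Q_v$. The hybrids in (2) give $p\approx q$.

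**2)** Suppose no member of $\mathcal F$ contains $\mathrm{An}(v)$. Each proper ancestor of $v$ generates a key pair. Its group stores that pair and all public keys stored by its parents.

Node $v$ splits a bit $b$ into uniformly random XOR shares, one for each member of $\mathrm{An}(v)$. It stores its own share in the clear and encrypts each other share under the corresponding public key. All remaining groups are constant. Take $b=0$ for $p$ and $b=1$ for $q$. Every kernel is efficient, and a joint discriminator recovers $b$ by decryption.

A set $F$ that omits $v$ has identical marginals. Any other $F\in\mathcal F$ omits a proper ancestor $u$, and therefore its secret key. Flipping the share encrypted for $u$ turns $p_F$ into $q_F$. Everything else in $F$ can be generated from the public key of $u$, so security of the encryption gives $p_F\approx q_F$. □
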